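\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,geometry,setspace,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\title{\textbf{A Short Proof of the Omitted Variable Bias Bounds for Nonlinear Instrumental Variable Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main partial identification theorem of \citet{Yen}, which bounds an instrumental variable (IV) estimand under omitted variable bias (OVB). The theorem lists nine sets, one for each sign pattern of the bounds on the reduced form and the first stage. We write the identifying restriction as a single condition made of four linear inequalities, and divide each inequality by its coefficient. This gives all nine sets, bounded and unbounded alike, without splitting on the sign of the estimand, taking limits or reducing by symmetry. Every step is reversible, so the sets are computed exactly. The underlying bias formula is also derived, with one calculation covering the partially linear IV model (PLIVM), the local average treatment effect (LATE) and the LATE for the treated (LATT).
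\\\\
\textbf{Keywords: }Instrumental variables, Interval division, Partial identification, Sensitivity analysis
\end{abstract}

\onehalfspacing
\section{Introduction}
An instrument may be valid only after conditioning on covariates that the researcher does not observe. \citet{Yen}, building on \citet{CCNSS}, shows how far a nonlinear IV estimand can move when such covariates are left out. This paper simplifies the proof of that result, Theorem 1 of \citet{Yen}.

Write $Y$ for the outcome, $D$ for the treatment and $Z$ for the instrument, all square integrable. The covariates $X$ are observed and the covariates $A$ are omitted. Let $\mathcal H_s\subseteq\mathcal H$ be closed subspaces of $L^2$, consisting of functions of $(Z,X)$ and of $(Z,X,A)$ respectively. For $U\in\{Y,D\}$, the long and short regressions $g_U$ and $g_{Us}$ are the orthogonal projections of $U$ on $\mathcal H$ and $\mathcal H_s$. Given a weight $\alpha\in\mathcal H$, the estimand is
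\begin{equation}
\theta=\frac{\lambda}{\gamma},\qquad \lambda=E[\alpha g_Y],\qquad \gamma=E[\alpha g_D]\neq0 .\label{long}
\end{equation}
The short weight $\alpha_s$ is the projection of $\alpha$ on $\mathcal H_s$, and the short parameters are
\[
\lambda_s=E[\alpha_s g_{Ys}],\qquad \gamma_s=E[\alpha_s g_{Ds}].
\]

In the three leading examples the weight has the form
\begin{equation}
\alpha=\omega\,(Z-\pi),\qquad \pi=E[Z|X,A],\label{weight}
\end{equation}
and $\alpha_s$ is obtained by putting $E[Z|X]$ in place of $\pi$ everywhere, including in $\omega$. Both weights are assumed to be well defined and square integrable. Appendix B checks that this $\alpha_s$ is the projection of $\alpha$.

\textbf{Example 1 (PLIVM)}: Here $\omega=1/E[(Z-\pi)^2]$. The spaces $\mathcal H$ and $\mathcal H_s$ consist of the square integrable functions $bZ+k(X,A)$ and $bZ+k(X)$, with $b\in\mathbb R$. The short regressions are therefore partially linear, as in \citet{Yen}.

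\textbf{Example 2 (LATE)}: The instrument is binary, $0<\pi<1$ and $\omega=1/\{\pi(1-\pi)\}$. The two spaces contain all square integrable functions of their arguments, so the regressions are conditional expectations.

\textbf{Example 3 (LATT)}: The setting is that of Example 2, with $\omega=1/\{P_Z(1-\pi)\}$ and $P_Z=P(Z=1)$.

Once $\lambda$ and $\gamma$ are confined to intervals, bounding $\theta$ is a problem of dividing one interval by another, and the answer is classical. It goes back to \citet{Moore} when the denominator avoids zero, and to \citet{Kahan} and \citet{Ratz} when it does not. \citet{HJE} prove the full table of cases. The membership criterion from which we start is also known. It is the scalar case of the criteria of \citet{OP} and \citet{Beeck} for interval equations. \citet{Yen} reaches it by test inversion in the manner of \citet{AR}, which \citet{CH} use for OVB in linear IV models. Our contribution is only the route from this criterion to the table: if the criterion is kept as a pair of ``or'' statements, it can be solved by division alone. None of the results just cited is assumed in the proofs.

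Section 2 states the theorem and compares the argument with earlier ones. Section 3 gives a numerical illustration, and Section 4 sums up. The proof is in Appendix A.

\section{Methodology}
\subsection{The OVB Bounds for $\lambda$ and $\gamma$}
We first recall the projection argument of \citet{CCNSS}. The functions $\alpha_s$ and $g_{Us}$ lie in $\mathcal H_s$. The differences $\alpha-\alpha_s$ and $g_U-g_{Us}=(U-g_{Us})-(U-g_U)$ are orthogonal to $\mathcal H_s$. Hence
\begin{equation}
E[\alpha g_U]=E[\alpha_s g_{Us}]+E[(\alpha-\alpha_s)(g_U-g_{Us})],\qquad U\in\{Y,D\}.\label{bias}
\end{equation}
Let $\|\cdot\|$ be the $L^2$ norm, and let $\rho_U$ be the cosine of the angle between the two differences, set to zero if either vanishes. This is their correlation whenever $\mathcal H_s$ contains the constants, as it does in the examples. The last term of (\ref{bias}) has absolute value
\[
r_U:=|\rho_U|\,\|\alpha-\alpha_s\|\,\|g_U-g_{Us}\|.
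\]
In the notation of \citet{Yen}, $r_U=|\rho_U|C_\alpha C_US_U$, where
\[
C_\alpha=\frac{\|\alpha-\alpha_s\|}{\|\alpha_s\|},\qquad
C_U=\frac{\|g_U-g_{Us}\|}{\|U-g_{Us}\|},\qquad
S_U=\|\alpha_s\|\,\|U-g_{Us}\|.
\]
With $\lambda^{\pm}:=\lambda_s\pm r_Y$ and $\gamma^{\pm}:=\gamma_s\pm r_D$, we obtain
\begin{equation}
\lambda^-\le\lambda\le\lambda^+,\qquad \gamma^-\le\gamma\le\gamma^+ .\label{box}
\end{equation}
These inequalities persist if $r_Y$ and $r_D$ are replaced by upper bounds, as they are in a sensitivity analysis.

\subsection{Constructing the OVB Bound for $\theta$}
For $t\in\mathbb R$, put $\phi_t:=\lambda-\gamma t$ and
\begin{equation}
\phi_t^-:=\lambda^--\max\{\gamma^-t,\gamma^+t\},\qquad
\phi_t^+:=\lambda^+-\min\{\gamma^-t,\gamma^+t\}.\label{phi}
\end{equation}
These are the functions that \citet{Yen} goes on to express through the indicators $1\{t\ge0\}$ and $1\{t<0\}$. Since $\gamma t$ lies between $\gamma^-t$ and $\gamma^+t$, (\ref{box}) implies
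\begin{equation}
\phi_t^-\le\phi_t\le\phi_t^+\label{AR}
\end{equation}
for every $t$. Define
\[
\mathcal T:=\{t\in\mathbb R:\ \phi_t^-\le0\le\phi_t^+\}.
\]

\begin{theorem}
Let $\lambda^-\le\lambda^+$ and $\gamma^-\le\gamma^+$, with $\gamma^-$ and $\gamma^+$ nonzero. If $\theta=\theta_0$ and (\ref{AR}) holds at $t=\theta_0$, in particular if (\ref{box}) holds, then $\theta_0\in\mathcal T$. Moreover, $\mathcal T$ equals the following set.
\begin{center}\upshape\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lccc}
\toprule
 & $\lambda^->0$ & $\lambda^+<0$ & $\lambda^-\le0\le\lambda^+$\\
\midrule
1. $\gamma^->0$
 & $\big[\frac{\lambda^-}{\gamma^+},\frac{\lambda^+}{\gamma^-}\big]$
 & $\big[\frac{\lambda^-}{\gamma^-},\frac{\lambda^+}{\gamma^+}\big]$
 & $\big[\frac{\lambda^-}{\gamma^-},\frac{\lambda^+}{\gamma^-}\big]$\\
2. $\gamma^+<0$
 & $\big[\frac{\lambda^+}{\gamma^+},\frac{\lambda^-}{\gamma^-}\big]$
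 & $\big[\frac{\lambda^+}{\gamma^-},\frac{\lambda^-}{\gamma^+}\big]$
 & $\big[\frac{\lambda^+}{\gamma^+},\frac{\lambda^-}{\gamma^+}\big]$\\
3. $\gamma^-<0<\gamma^+$
 & $\mathbb R\setminus\big(\frac{\lambda^-}{\gamma^-},\frac{\lambda^-}{\gamma^+}\big)$
 & $\mathbb R\setminus\big(\frac{\lambda^+}{\gamma^+},\frac{\lambda^+}{\gamma^-}\big)$
 & $\mathbb R$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The rows are the three points of Theorem 1 in \citet{Yen}, and the columns are the three alternatives under each point. The last column allows $\lambda^-$ or $\lambda^+$ to vanish, so both the April and the December 2026 versions of that theorem are covered.

The idea of the proof is to leave the maximum and minimum in (\ref{phi}) unevaluated. Evaluating them requires the sign of $t$, which is the unknown. But a maximum of two numbers is at least $\lambda^-$ exactly when one of them is, and we need not know which. Thus $t\in\mathcal T$ if and only if
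\begin{equation}
\big(\gamma^-t\ge\lambda^-\ \text{ or }\ \gamma^+t\ge\lambda^-\big)
\quad\text{and}\quad
\big(\gamma^-t\le\lambda^+\ \text{ or }\ \gamma^+t\le\lambda^+\big).\label{key}
\end{equation}
To solve (\ref{key}), one divides by the known numbers $\gamma^-$ and $\gamma^+$.

Two further facts come with this description. First, as $(\ell,g)$ runs over the rectangle $[\lambda^-,\lambda^+]\times[\gamma^-,\gamma^+]$, the value $\ell-gt$ fills $[\phi_t^-,\phi_t^+]$. If the rectangle omits the origin, each $t\in\mathcal T$ is therefore a ratio $\ell/g$ from the rectangle, and (\ref{box}) alone can give no smaller set. We do not claim that every such ratio is produced by an actual omitted variable. Second, (\ref{key}) remains valid when an endpoint of the first-stage bound is zero, a case that the original theorem excludes. For example, if $\gamma^-=0<\gamma^+$ and $\lambda^->0$, it reads $t\ge\lambda^-/\gamma^+$.

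\subsection{Comparison with Earlier Proofs}
The April proof in \citet{Yen} takes the entries of the table one at a time. It determines or splits on the sign of $\theta_0$, and then solves the corresponding branch of (\ref{phi}). Row 2 is left to analogy. Each entry of row 3 is split again by the sign of $\gamma$, with a discussion of $\gamma\to0^{\pm}$. The proof sketch in the December version has the same plan.

Interval analysis offers three shorter routes.
\begin{itemize}
\item \emph{Monotonicity.} The extremes of $\ell/g$ over the rectangle are among its four corner values \citep{Moore}. For rows 1 and 2 alone this is about as short as our argument. It fails in row 3, where one needs a second argument that cuts $[\gamma^-,\gamma^+]$ at zero, treats the two unbounded images and joins them.
\item \emph{Symmetry.} \citet{HJE} classify both intervals by sign, prove some combinations directly and obtain the others by two reflections; see the account in \citet[Section 7.3]{vE}. Their setting also allows unbounded intervals. For the table above, the method leaves four entries to be proved separately and five to be reflected.
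\item \emph{Absolute values.} The criterion of \citet{OP} reads $|\lambda_s-\gamma_st|\le r_Y+r_D|t|$. It is usually solved separately on $t\ge0$ and $t\le0$. This gives two systems for each row, whose solutions must then be merged.
\end{itemize}
The proof in Appendix A solves one system for each row, and does so in the same way for all three. Neither the range of $t$ nor the interval $[\gamma^-,\gamma^+]$ is ever cut. The signs of $\lambda^{\pm}$ enter only after $\mathcal T$ has been found, to decide which of two fractions with the same numerator is larger.

\section{Illustration with the JTPA Data}
The April version of \citet{Yen} reports estimated bounds for male workers in the Job Training Partnership Act (JTPA) experiment. For both the LATE and the LATT, $[\gamma^-,\gamma^+]$ is $[0.61,0.62]$ to two decimals. The interval $[\lambda^-,\lambda^+]$ is $[196.40,\,1849.64]$ for the LATE and $[-182.34,\,2186.85]$ for the LATT.

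The two cases fall in different columns of the table, but formula (\ref{row1}) below handles both. It gives $[317,\,3032]$ and $[-299,\,3585]$ dollars. The reported bounds are $[317.62,\,3043.88]$ and $[-300.71,\,3606.59]$, and the differences are within the error caused by rounding $\gamma^{\pm}$.

\section{Conclusion}
The nine OVB bounds of \citet{Yen} are the solution set of the single condition (\ref{key}), and dividing by the two first-stage endpoints solves that condition. The same step yields a bounded interval, a pair of rays or the whole line, so a first stage of uncertain sign needs no separate method. The estimation and inference results of that paper are separate statements and are not treated here.

\appendix
\section{Proof of Theorem 1}
\begin{proof}
Since $\phi_{\theta_0}=\lambda-\gamma\theta_0=0$, (\ref{AR}) gives $\theta_0\in\mathcal T$. By (\ref{phi}), $\mathcal T$ is the solution set of (\ref{key}). Divide each inequality in (\ref{key}) by its coefficient of $t$, reversing it when that coefficient is negative:
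\begin{align}
\gamma^->0:&\quad
\mathcal T=\Big[\min\Big\{\frac{\lambda^-}{\gamma^-},\frac{\lambda^-}{\gamma^+}\Big\},\
\max\Big\{\frac{\lambda^+}{\gamma^-},\frac{\lambda^+}{\gamma^+}\Big\}\Big],\label{row1}\\
\gamma^+<0:&\quad
\mathcal T=\Big[\min\Big\{\frac{\lambda^+}{\gamma^-},\frac{\lambda^+}{\gamma^+}\Big\},\
\max\Big\{\frac{\lambda^-}{\gamma^-},\frac{\lambda^-}{\gamma^+}\Big\}\Big],\label{row2}\\
\gamma^-<0<\gamma^+:&\quad
\mathcal T=\mathbb R\setminus\Big\{t:\ \frac{\lambda^-}{\gamma^-}<t<\frac{\lambda^-}{\gamma^+}
\ \text{ or }\ \frac{\lambda^+}{\gamma^+}<t<\frac{\lambda^+}{\gamma^-}\Big\}.\label{row3}
\end{align}
These are the three rows of the table. Indeed, in (\ref{row1}) and (\ref{row2}) we have $1/\gamma^+\le1/\gamma^-$, so $x/\gamma^+\le x/\gamma^-$ for $x\ge0$, and the reverse holds for $x\le0$. In (\ref{row3}), the first excluded interval is nonempty exactly when $\lambda^->0$, and the second exactly when $\lambda^+<0$.
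\end{proof}

\section{Derivation of $E[f(\alpha-\alpha_s)]=0$ for $f\in\mathcal H_s$}
This appendix serves only to place Examples 1--3 in the general setting. In each of them $\alpha\in\mathcal H$ and $\alpha_s\in\mathcal H_s$, so the identity in the heading says that $\alpha_s$ is the projection of $\alpha$.

Every $f\in\mathcal H_s$ can be written as $b(X)Z+k(X)$. For the PLIVM this is the definition of $\mathcal H_s$, with $b$ constant. For the LATE and LATT it holds because $Z$ is binary. The product $\alpha f$ is integrable by the Cauchy--Schwarz inequality. Using (\ref{weight}) and conditioning on $(X,A)$,
\[
E[\alpha f]=E\big[\omega\operatorname{Var}(Z|X,A)\,b(X)\big]=
\begin{cases}
b & \text{(PLIVM)},\\
E[b(X)] & \text{(LATE)},\\
E[Zb(X)]/P_Z & \text{(LATT)}.
\end{cases}
\]
The last two lines use $\operatorname{Var}(Z|X,A)=\pi(1-\pi)$, and the last also uses $E[\pi b(X)]=E[Zb(X)]$. None of the three values involves $A$. The same calculation with $A$ deleted therefore gives the same value for $E[\alpha_sf]$, as required.

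\end{document}
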